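# Optimal output consensus for linear systems: The price of a prescribed topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical, output controllable linear agents whose outputs must agree at a given finite time. The minimum energy feedback for this problem is known to need the complete graph. We bound the extra energy that is needed when the feedback must be linear, memoryless and based on relative states of neighbors in a given connected undirected graph. The gains may be time-varying, centrally designed and arbitrarily large. If the graph has a perfect matching, then for every $\varepsilon>0$ one such feedback uses at most $2+\varepsilon$ times the complete graph optimum, from every initial state. For every agent model the constant $2$ is best possible: it is the limiting price along any sequence of such graphs whose vertex expansion tends to zero. On an arbitrary connected graph, the upper bound holds with $2$ replaced by $3$ for single-output agents, by $7$ for single-input agents, and by $10(2+\lceil\log_2\min\{m,p\}\rceil)$ for agents with $m$ inputs and $p$ outputs.

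## 1 Introduction

This paper concerns finite time output consensus for a homogeneous system of linear agents, where the cost is a weighted sum of the control energies. Thunberg and Hu (2016) solved this problem without constraints on the topology. Their optimal control law is a linear, memoryless, time-varying feedback of relative states, and every agent needs to measure every other agent. They conclude that other topologies are suboptimal, but they do not say by how much. Here we keep their problem and their type of control law, and we prescribe the graph.

The complete graph also appears as the optimal one in Cao and Ren (2010). For a given graph, Zhang and Hu (2018) study asymptotic consensus with a common Riccati gain. Their loss factor is $\sigma^2/(2\sigma-1)$, where $\sigma$ is the ratio of the extreme nonzero Laplacian eigenvalues, so it is unbounded over connected graphs. Chen and Chen (2020) obtain distributed optimal laws after modifying the cost by a network approximation. Consensus at a prescribed time can be reached by multiplying a Laplacian by a time-varying gain (Wang et al., 2019). We show below that this also has an unbounded loss on unweighted paths.

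Two other lines of research are close to ours. Miller and Davison (2011) approach the centralized LQR cost of strongly connected plants with decentralized periodic controllers, but these controllers have internal states. Costello and Egerstedt (2013) show that memoryless time-varying local rules for single integrators generate every linear map with positive determinant. They give no bound on the input energy that is uniform over networks.

We measure the loss by the worst ratio, over all initial states, between the energy used and the topology free optimum. Ratios of this kind were used for distributed design by Langbort and Delvenne (2010). We prove that on connected undirected graphs the best ratio is bounded in terms of $\min\{m,p\}$ only. To our knowledge, no bound independent of the network was known for this class of control laws. On connected graphs with a perfect matching we find the exact worst case, which is $2$ for every output controllable agent. The results concern what is achievable with exact measurements and unrestricted gains. We make no claim about robustness.

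As for the method, the agents first agree within small clusters in certain directions. The vanishing differences can then store information from the whole network at negligible cost. Signalling through the plant is an old idea (Witsenhausen, 1968; Kobayashi et al., 1978), and our Lemma 2 adapts the commutator argument of Costello and Egerstedt (2013) to relative measurements. The main new steps are a splitting of the Gramian, which creates the storage within a fixed energy budget, and a matching lower bound.

## 2 Preliminaries

There are $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad t\in[0,T],$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^p$ and weights $a_i>0$. Throughout, $(A,B,C)$ is output controllable and the agents are the vertices of a connected undirected graph $G$. We write $j\sim i$ for adjacency and $a(\Omega)=\sum_{i\in\Omega}a_i$. A prime denotes transposition, and all projections are orthogonal.

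Let $W=\int_0^TCe^{A(T-t)}BB'e^{A'(T-t)}C'dt\succ0$, and define
$$z_i=W^{-1/2}Ce^{A(T-t)}x_i,\qquad F(t)=W^{-1/2}Ce^{A(T-t)}B,\qquad \Gamma(s,t)=\int_s^tFF'.$$
Then
$$\dot z_i=Fu_i,\qquad \Gamma(0,T)=I. \tag{1}$$
Since $F$ is analytic, $\Gamma(s,t)\succ0$ whenever $s<t$. The outputs agree at time $T$ exactly when the stacked vector $z(T)$ lies in $\mathcal C=\{z:z_1=\dots=z_N\}$.

The Euclidean and spectral norms are denoted by $|\cdot|$. For stacked vectors we put $|z|_a^2=\sum_ia_i|z_i|^2$ and
$$\Delta(z)^2=\sum_ia_i|z_i-\bar z|^2,$$
where $\bar z$ is the weighted mean. Thus $\Delta$ is the distance to consensus in the norm $|\cdot|_a$. The $L^2$ norm is denoted by $\|\cdot\|$, and for stacked inputs it is taken with respect to $|\cdot|_a$. For one agent, the Cauchy–Schwarz inequality gives
$$|v'(z_i(t)-z_i(s))|^2\le v'\Gamma(s,t)v\,\|u_i\|^2. \tag{2}$$

We use two known results.

**Theorem 1** (Thunberg and Hu, 2016). *Among all inputs with $z(T)\in\mathcal C$, the energy $\|u\|^2$ is minimized by $u_i=-F'(z_i(0)-\bar z(0))$. The minimum is $J^*=\Delta(z(0))^2$.*

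**Theorem 2** (Lyapunov; see Rudin, 1991, Theorem 5.5). *If $\phi$ is an integrable function from an interval to a finite dimensional real vector space, then its integral over some measurable subset is half of its integral over the interval.*

A *local feedback* on $[s,t]$ is a law $u_i=\sum_{j\sim i}K_{ij}(\cdot)(z_j-z_i)$ with bounded measurable gains. A *plan* on $[s,t]$ with domain $E$, where $E\supseteq\mathcal C$ is a subspace, is a linear map from states $z(s)\in E$ to inputs $u\in L^2[s,t]$. Every bounded linear feedback generates a plan.

A plan is *realizable* if it is the limit, on its domain, of plans generated by local feedbacks. All these plans vanish on $\mathcal C$, so the approximation error can be made an arbitrarily small multiple of $\Delta(z(s))$.

**Lemma 1.** *Limits of realizable plans are realizable. The concatenation of two realizable plans on adjacent intervals is realizable if the first one ends in the domain of the second.*

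*Proof:* The first claim is immediate. Let $U_1,U_2$ be the two plans and let $\Phi$ be the end state map of $U_1$. Let a tilde denote the corresponding maps of approximating local feedbacks, which are defined for all states. On the domain of $U_1$,
$$\tilde U_2\tilde\Phi-U_2\Phi=(\tilde U_2-U_2)\Phi+\tilde U_2(\tilde\Phi-\Phi).$$
Choose the second feedback so that the first term is small. Then choose the first feedback so that the second term and $\tilde U_1-U_1$ are small. ∎

**Lemma 2.** *Let $H\in\mathbb R^{pN\times pN}$ vanish on $\mathcal C$, and let $s<t$. For all small $\epsilon$, the matrix $I+\epsilon H$ is the transition matrix of a local feedback on $[s,t]$ whose gains tend to zero uniformly as $\epsilon\to0$.*

*Proof:* For $i\ne j$ and $Y\in\mathbb R^{p\times p}$, let $\Theta_{ij}(Y)$ replace $z_i$ by $z_i+Y(z_j-z_i)$ and fix the other agents. Call $(i,j)$ *good* if, on every interval, $\Theta_{ij}(Y)$ is generated for all small $Y$ by a local feedback whose gains tend to zero with $Y$.

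Edges are good. Indeed, the input $u_i=F'\Gamma(s,t)^{-1}Y(z_j-z_i)(s)$ produces $\Theta_{ij}(Y)$, and along the way
$$(z_j-z_i)(\tau)=\big(I-\Gamma(s,\tau)\Gamma(s,t)^{-1}Y\big)(z_j-z_i)(s).$$
For small $Y$ this relation can be inverted, which turns the input into a feedback.

Let $(i,j)$ and $(j,k)$ be good, with $i\ne k$. For small $Y\neq0$ put
$$\kappa=|Y|^{1/2},\qquad Y_1=\frac{1-\kappa}{\kappa}(I-Y)^{-1}Y,\qquad Y_2=I-\frac{I-Y}{1-\kappa}.$$
On four consecutive subintervals apply
$$\Theta_{jk}(Y_1),\quad \Theta_{ij}(\kappa I),\quad \Theta_{jk}(I-(I-Y_1)^{-1}),\quad \Theta_{ij}(Y_2).$$
The third map restores $z_j$, and $z_i-z_j$ ends at
$$(I-Y_2)\big[(1-\kappa)(z_i-z_j)+\kappa Y_1(z_k-z_j)\big]=(I-Y)(z_i-z_j)+Y(z_k-z_j).$$
So the composition is $\Theta_{ik}(Y)$. All four parameters tend to zero with $Y$, hence $(i,k)$ is good. By connectivity all pairs are good.

Finally, consider the product of all the $\Theta_{ij}(Y_{ij})$ in a fixed order. It takes values in the affine space $\{I+H:H\mathcal C=0\}$. Its derivative at zero maps $(Y_{ij})$ to the matrix with off-diagonal blocks $Y_{ij}$ and zero block row sums, and is therefore bijective. The inverse function theorem completes the proof. ∎

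A *clustering* is a partition of the agents into sets $S$ with $|S|\ge2$, each having a *center* $c$ adjacent to all its other members. A clustering always exists, because the components of an inclusion-minimal edge cover are stars.

Let $\mu_S$ be the weighted mean of the $z_i$ in $S$. Put $o_S=\mu_S$ if $S$ is a clique, and $o_S=z_c$ otherwise. In both cases each $i\in S$ can form $z_i-o_S$ from its own measurements. For a subspace $D\subseteq\mathbb R^p$, let
$$E(D)=\{z: z_i-z_j\in D\text{ whenever }i,j\text{ are in the same cluster}\}.$$
The next lemma says that each direction of agreement gives a cluster one input channel that can use global information.

**Lemma 3.** *Let $K$ and $L_S$ be bounded measurable matrix functions on $[s,t]$ with $L_S\mathcal C=0$. Let $\Pi(\cdot)$ be a measurable projection on $\mathbb R^m$ of rank at most $k=\operatorname{codim}D$. Then the plan with domain $E(D)$ generated by*
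$$u_i=K(z_i-o_S)+\Pi L_Sz,\qquad i\in S, \tag{3}$$
*is realizable.*

*Proof:* If $k=0$, the law is local. Otherwise the Gram–Schmidt process gives $\Pi=\Xi\Xi'$ with $\Xi$ bounded, measurable and of size $m\times k$. So $\Pi L_S=\Xi\tilde L_S$, where $\tilde L_S=\Xi'L_S$. Let $\Psi$ be the transition matrix of $\dot d=FKd$. Differences within a cluster obey this equation whenever the second term of (3) is replaced by any signal common to the cluster.

Suppose first that the $\tilde L_S$ are constant, and consider the sampled law
$$u_i=K(z_i-o_S)+\Xi\tilde L_Sz(s). \tag{4}$$
Choose $Q\in\mathbb R^{k\times p}$ with kernel $D$ and right inverse $Q^+$. Define $(Hz)_i=0$ for centers and $(Hz)_i=Q^+\tilde L_Sz$ for the other members of $S$. Apply Lemma 2 on a short interval $[s,s_1]$. If $z(s)\in E(D)$, then
$$Q(z_j-z_c)(s_1)=\epsilon\tilde L_Sz(s)\qquad\text{for all }j\in S\setminus\{c\}.$$
For $\tau\in[s_1,t]$ use the local feedback
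$$u_i=K(z_i-o_S)+\epsilon^{-1}\Xi\,Q\,\Psi(\tau,s_1)^{-1}(z_{j(i)}-z_c).$$
Here $j(i)=i$ for $i\ne c$, and $j(c)$ is any other member of $S$. Along the solution of (4) that starts from $z(s_1)$, this feedback equals (4). By uniqueness, that solution is the closed loop solution. Letting $\epsilon\to0$ and then $s_1\to s$ shows that (4) is realizable on $E(D)$.

The plan (4) ends in $E(\Psi(t,s)D)$, and $\Psi(t,s)D$ again has codimension $k$. By Lemma 1 we may therefore resample on any finite partition. As the mesh tends to zero, Gronwall's inequality gives convergence to (3). The same argument covers step functions $\tilde L_S$. A general $\tilde L_S$ is an almost everywhere limit of uniformly bounded step functions that vanish on $\mathcal C$. Gronwall's inequality and Lemma 1 then give the claim. ∎

Next we select input channels that retain most of the Gramian.

**Lemma 4.** *Let $s<T$ and $\gamma>0$. There is a nondecreasing, right-continuous, piecewise constant family of subspaces $V(t)\subseteq\mathbb R^p$, $t\in[s,T)$, with the following property. If $\Pi(t)$ is the projection onto $F(t)'V(t)$ and $M(t)=\int_s^tF(I-\Pi)F'$, then*
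$$M(t)\preceq\gamma I,\qquad V(t)=\ker(\gamma I-M(t)).$$

*Proof:* Suppose the construction has reached $t_0$ with $M(t_0)\preceq\gamma I$, and put $V=\ker(\gamma I-M(t_0))$. Initially $t_0=s$ and $V=\{0\}$. While this $V$ is in use, $(I-\Pi)F'v=0$ for $v\in V$. Hence $M(t)v=\gamma v$, and $V^\perp$ is invariant under $M(t)$. The eigenvalues of $M(t)$ on $V^\perp$ are continuous and are below $\gamma$ at $t_0$. Keep $V$ until one of them reaches $\gamma$, and then repeat. The dimension grows each time, so there are at most $p$ changes. ∎

The last lemma reduces the design for the network to a problem for one agent.

**Lemma 5.** *Fix a clustering, times $\tau_0<\dots<\tau_{q+1}=T$, a measurable projection $\Pi(\cdot)$ and $R>0$. Let $d\mapsto u^\circ$ be a linear map on a subspace $D_0\subseteq\mathbb R^p$ such that $u^\circ$ steers one agent (1) from $d$ at $\tau_0$ to $0$ at $T$. Let $D_j$ be the subspace of states so reached at $\tau_j$. Assume that*

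*(a) $\|u^\circ\|^2\le R|d|^2$ and $\int_{\tau_0}^TF\Pi F'\succeq I/R$;*

*(b) $\operatorname{rank}\Pi\le\operatorname{codim}D_j$ on $[\tau_j,\tau_{j+1})$;*

*(c) all clusters are cliques, or $u^\circ=\Pi u^\circ$ for all $d$.*

*Then for every $\eta>0$ there is a realizable plan on $[\tau_0,T]$ with domain $E(D_0)$ such that*
$$\|u\|^2\le R\,\Delta(z(\tau_0))^2,\qquad \Delta(z(T))\le\eta\,\Delta(z(\tau_0)). \tag{5}$$

*Proof:* Put $d_i=z_i-\mu_S$ for $i\in S$, and $g_S=\mu_S-\bar z$. Then
$$\sum_{i\in S}a_id_i=0,\qquad\sum_Sa(S)g_S=0,\qquad \Delta(z)^2=\sum_ia_i|d_i|^2+\sum_Sa(S)|g_S|^2. \tag{6}$$

We start with the $d_i$. Let $\hat F=F$ if all clusters are cliques, and $\hat F=F\Pi$ otherwise. For an initial state in $D_0$, let $\hat u$ be the input of least norm for $\dot d=\hat Fu$ subject to $d(\tau_j)\in D_j$ for all $j$. It ends at $0$, and $\|\hat u\|\le\|u^\circ\|$.

From every state in $D_{j+1}$ the remaining constraints can be met. So the cost-to-go on $D_{j+1}$ is $d'Pd$ for some $P\succeq0$. By Bellman's principle, on $[\tau_j,\tau_{j+1}]$ the input $\hat u$ is the unique minimizer of $\|u\|^2+d(\tau_{j+1})'Pd(\tau_{j+1})$ subject to $d(\tau_{j+1})\in D_{j+1}$.

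Drop this constraint, and replace $P$ by $P_\nu$, the sum of $P$ and $\nu$ times the projection onto $D_{j+1}^\perp$. The minimizer is then given by the bounded feedback
$$K_\nu(t)=-\hat F(t)'P_\nu\Big(I+\Big(\int_t^{\tau_{j+1}}\hat F\hat F'\Big)P_\nu\Big)^{-1}.$$
For an initial state in $D_j$, the penalized minima are at most the constrained minimum. The minimizers lie in the finite dimensional space $\{\hat F'\xi:\xi\in\mathbb R^p\}$. Hence they are bounded, and each limit point as $\nu\to\infty$ is feasible and optimal. So they converge to $\hat u$. Note also that $FK_\nu=\hat FK_\nu$.

For the $g_S$, let $\Lambda(t)=\int_t^TF\Pi F'$ and $K^g=-\Pi F'(\Lambda(t)+\frac\eta RI)^{-1}$. The solutions of $\dot g=FK^gg$ are $g(t)=(\Lambda(t)+\frac\eta RI)\xi$ with constant $\xi$, and $|\xi|\le R|g(\tau_0)|$ by (a). Therefore
$$|g(T)|\le\eta|g(\tau_0)|,\qquad \|K^gg\|^2=\xi'\Lambda(\tau_0)\xi\le\xi'g(\tau_0)\le R|g(\tau_0)|^2.$$

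On $[\tau_j,\tau_{j+1}]$ consider
$$u_i=K_\nu d_i+K^gg_S=K_\nu(z_i-o_S)+\big[K_\nu(o_S-\mu_S)+K^gg_S\big].$$
Either $o_S=\mu_S$ or $K_\nu=\Pi K_\nu$, so this law has the form (3). By (b) it is realizable on $E(D_j)$. By (6) it gives $\dot d_i=FK_\nu d_i$ and $\dot g_S=FK^gg_S$.

Its limit as $\nu\to\infty$ is realizable and ends in $E(D_{j+1})$, so these limits can be concatenated. In the resulting plan, $u_i$ is the sum of $K^gg_S$ and the input $\hat u$ that belongs to $d_i(\tau_0)$. The cross terms in the energy vanish by (6) and the linearity of $\hat u$. This gives (5). ∎

## 3 Finite time consensus on a given graph

We call a control law *admissible* if it has the form
$$u_i=\sum_{j\sim i}K_{ij}(t)(x_j-x_i) \tag{7}$$
with measurable gains that are bounded on compact subsets of $[0,T)$, and if from every initial state it gives $\|u\|<\infty$ and $y_1(T)=\dots=y_N(T)$. The optimal feedback of Thunberg and Hu is admissible for the complete graph. Its gains are unbounded as $t\to T$.

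**Problem 1.** *Find the price $\rho(G)$, defined as the infimum of all $R$ for which some admissible law satisfies*
$$\int_0^T\sum_ia_i|u_i|^2dt\le R\,J^*\qquad\text{for all initial states.} \tag{8}$$

A natural first attempt is a Laplacian with a time-varying gain. It does not give a bounded ratio.

**Lemma 6.** *Consider scalar single integrators with $a_i=1$ on a path with unweighted Laplacian $\mathcal L$. If $k$ is scalar and $u=-k(t)\mathcal Lx$ is admissible and satisfies (8), then $R\ge\lfloor\log_2N\rfloor/16$.*

*Proof:* A unit eigenvector of $\mathcal L$ with eigenvalue $\lambda>0$ has $J^*=1/T$. Its amplitude evolves as $e^{-\lambda\kappa(t)}$, where $\kappa(t)=\int_0^tk$ must tend to infinity. Take the eigenvalues $4\sin^2(\pi l/2N)$, where $l\le N/2$ is a power of two. There are $\lfloor\log_2N\rfloor$ of them, and consecutive ratios are at least $2$.

For each of them consider the interval between the first times at which the amplitude equals $1/2$ and $1/4$. These intervals have disjoint interiors, so one has length at most $T/\lfloor\log_2N\rfloor$. By the Cauchy–Schwarz inequality, the energy on it is at least $\lfloor\log_2N\rfloor/(16T)$. ∎

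For a nonempty proper subset $\Omega$ of the agents, let $\partial\Omega$ consist of both endpoints of all edges between $\Omega$ and its complement. Define the vertex expansion
$$h(G)=\min_\Omega\frac{a(\partial\Omega)}{\min\{a(\Omega),a(\Omega^c)\}}.$$
Our main result is the following.

**Theorem 3.** *Let $(A,B,C)$ be output controllable, let $T>0$ and $a_i>0$, and let $G$ be connected and undirected.*

*(i) If $G$ has a perfect matching, or more generally a partition into cliques with at least two vertices each, then $\rho(G)\le2$.*

*(ii) If $h(G)<1$, then*
$$\rho(G)\ge2-14\sqrt{\frac{p}{\ln(1/h(G))}}.$$

For single integrators the construction behind (i) is easy to describe. Matched agents almost meet at time $T/2$. By Lemma 3, each pair can then move almost straight to the global mean. The two motions are orthogonal and each has half of the time, which gives the factor $2$.

For general agents, there need not be a time that divides the Gramian into equal halves. Lemma 4 and the input (9) below overcome this.

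*Proof of Theorem 3(i):*

**Step 1: Approximate consensus.** Use the cliques as clusters. Apply Lemma 4 with $s=0$ and $\gamma=1/2$. Let $\tau_1,\dots,\tau_q$ be the jump times of $V$, and let $\tau_0=0$ and $D_0=\mathbb R^p$. Then
$$\Lambda:=\int_0^TF\Pi F'=I-M(T)\succeq I/2.$$
Define
$$u^\circ=-\big(2F'-\Pi F'\Lambda^{-1}\big)d. \tag{9}$$
This is the best input with values in the range of $\Pi$, reflected through the unconstrained optimum $-F'd$. It steers $d$ to $d-2d+d=0$, and
$$\|u^\circ\|^2=4|d|^2-4|d|^2+d'\Lambda^{-1}d\le2|d|^2.$$

If $d\in V(\tau_j)$, then $M(T)d=d/2$, so $\Lambda^{-1}d=2d$ and $u^\circ=-2(I-\Pi)F'd$. This input vanishes after $\tau_j$, so the state is already zero at $\tau_j$. Hence
$$\operatorname{codim}D_j\ge\dim V(\tau_j)\ge\operatorname{rank}\Pi\quad\text{on }[\tau_j,\tau_{j+1}).$$
By Lemma 5, for every $\eta>0$ there is a realizable plan on $[0,T]$, defined for all initial states, that satisfies (5) with $R=2$.

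**Step 2: Exact consensus.** Step 1 used only (1) and the analyticity of $F$. It therefore applies on any interval $[s,t]$, after $z_i$ and $F$ have been multiplied by $\Gamma(s,t)^{-1/2}$.

Fix $\varepsilon>0$ and $0=t_0<t_1<\dots$ with $t_k\to T$. Put $c_k=(R+\varepsilon)|\Gamma(t_k,t_{k+1})^{-1}|$. For any $\eta_k>0$ there is a local feedback on $[t_k,t_{k+1}]$ with energy at most $c_k\Delta(z(t_k))^2$ and with $\Delta(z(t_{k+1}))\le\eta_k\Delta(z(t_k))$.

Choose $\eta_k\le1/2$ such that $c_{k+1}\eta_k^2\le2^{-k-1}\varepsilon$, and use these feedbacks in succession. The resulting law has the form (7), and its energy is at most $(c_0+\varepsilon)J^*$. Thus $z$ is continuous on $[0,T]$, and $\Delta(z(T))=\lim_k\Delta(z(t_k))=0$. So the law is admissible. Letting $t_1\to T$ and $\varepsilon\to0$ gives $\rho(G)\le R$. ∎

*Proof of Theorem 3(ii):* Suppose an admissible law satisfies (8) with $R<2$, and put $\delta=1-\sqrt{R/2}$.

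**Step 1: Reduction to a feedback of $z$.** Let $x_j(0)\in\ker Ce^{AT}$ and let all other agents start at zero. Then $J^*=0$, so $u=0$, and $K_{ij}(t)e^{At}x_j(0)=0$ almost everywhere for $i\sim j$. Thus $K_{ij}(t)$ vanishes on $\ker Ce^{A(T-t)}$. The law can therefore be written as $u=K(t)z$, and this is a local feedback on each compact subinterval of $[0,T)$.

Let $X(t)$ be the closed loop transition matrix from time $0$, and let $U=KX$. By (8), $\|U\xi\|\le\sqrt R\,|\xi|_a$ for every constant vector $\xi$. Choose $\tau<T$ such that $|\Gamma(0,\tau)|=1/2$, and a unit vector $v$ with $\Gamma(0,\tau)v=v/2$. By (2), $|X(t)\xi-\xi|_a\le(1-\delta)|\xi|_a$ for $t\le\tau$. In the induced norm,
$$|X(t)|_a\le2,\qquad|X(t)^{-1}|_a\le1/\delta,\qquad t\le\tau.$$

**Step 2: A bound on the gains.** Fix $\xi$ and put $w(t)=X(t)^{-1}\xi$. Then $\dot w=-X^{-1}(I_N\otimes F)K\xi$, so on $[0,\tau]$
$$|\dot w|_a\le\delta^{-1}|F|\,|K\xi|_a,\qquad K(t)\xi=U(t)\xi+\int_0^tU(t)\dot w(s)\,ds. \tag{10}$$
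We have $\int_0^\tau|F|^2\le\operatorname{tr}\Gamma(0,\tau)\le p/2$. Divide $[0,\tau]$ into $\nu=\lceil4p/\delta^2\rceil$ consecutive intervals $I_k$ with $\int_{I_k}|F|^2\le\delta^2/8$.

Let $b_k$ be the $L^2$ norm of $K\xi$ on $I_k$, and let $B_k=b_1+\dots+b_k$ with $B_0=0$. By (10) and the Minkowski and Cauchy–Schwarz inequalities,
$$b_k\le\sqrt2\,|\xi|_a+\sqrt2\int_{I_1\cup\dots\cup I_k}|\dot w|_a\le\sqrt2\,|\xi|_a+\tfrac12B_k.$$
Thus $B_k\le2B_{k-1}+2\sqrt2|\xi|_a$, and
$$\int_0^\tau|K\xi|_a^2\le B_\nu^2\le8\cdot4^\nu|\xi|_a^2\qquad\text{for every }\xi. \tag{11}$$

**Step 3: A small cut.** Let $\Omega$ attain $h(G)$, let $f\in\mathbb R^N$ be its indicator, and take $z(0)=\xi=f\otimes v$. This is possible because $C$ has full row rank. Then
$$J^*=\Delta(f)^2=\frac{a(\Omega)a(\Omega^c)}{a(\Omega)+a(\Omega^c)}\ge\tfrac12\min\{a(\Omega),a(\Omega^c)\}.$$

Let $\xi^+$ equal $v$ on $\partial\Omega\cap\Omega$ and zero elsewhere. Let $\xi^-$ equal $v$ on $\partial\Omega\setminus\Omega$ and zero elsewhere. Since the law uses only differences between neighbors, $(K\xi)_i=(K\xi^+)_i$ for $i\notin\Omega$ and $(K\xi)_i=-(K\xi^-)_i$ for $i\in\Omega$. By (11),
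$$\int_0^\tau|K\xi|_a^2\le8\cdot4^\nu a(\partial\Omega).$$
Since $z(\tau)-\xi=X(\tau)(\xi-w(\tau))$, it follows from (10) that
$$|z(\tau)-\xi|_a^2\le16\,p\,\delta^{-2}4^\nu a(\partial\Omega).$$

On the other hand, put $\tilde f_i=v'z_i(\tau)$. The numbers $v'z_i(T)$ coincide and $v'\Gamma(\tau,T)v=1/2$. So (2) and (8) give $\Delta(\tilde f)\le(1-\delta)\Delta(f)$. Hence
$$|z(\tau)-\xi|_a\ge|\tilde f-f|_a\ge\delta\,\Delta(f).$$

Combine the last estimates and put $\chi=p/\delta^2\ge1$. We obtain
$$1/h(G)\le32\,p\,\delta^{-4}4^\nu\le128\,\chi^2\,256^\chi\le e^{11\chi}.$$
So $\delta^2\le11p/\ln(1/h(G))$. Since $R=2(1-\delta)^2\ge2-4\delta$ and $4\sqrt{11}<14$, the claim follows. ∎

**Corollary 1.** *Fix an output controllable agent and $T>0$. Then $\rho(G)\to2$ along every sequence of connected graphs with perfect matchings and $h(G)\to0$. With equal weights, this includes paths, cycles and square grids as $N\to\infty$ through even values.*

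*Proof:* Combine (i) and (ii). In the examples, a cut through the middle gives $h(G)=O(N^{-1/2})$. ∎

**Corollary 2.** *If $\ker C$ is $A$-invariant, then $\rho(G)$ does not change when (7) is restricted to use only the relative outputs $y_j-y_i$.*

*Proof:* The argument at the start of the proof of (ii) shows that an admissible law satisfying (8), for any finite $R$, depends only on the differences $z_j-z_i$. By invariance, $CA=\bar AC$ for some $\bar A$. Hence $z_j-z_i=W^{-1/2}e^{\bar A(T-t)}(y_j-y_i)$. ∎

## 4 Extension to arbitrary connected graphs

In a general graph the clusters may be stars, whose leaves cannot measure the cluster mean. We therefore create one direction of agreement in two stages, first for the centers and then for the leaves. After that, the number of such directions can be doubled repeatedly.

**Theorem 4.** *Let $(A,B,C)$ be output controllable, let $T>0$ and $a_i>0$, and let $G$ be any connected undirected graph. Then*
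$$\rho(G)\le10\big(2+\lceil\log_2\min\{m,p\}\rceil\big).$$
*Moreover, $\rho(G)\le7$ if $m=1$, and $\rho(G)\le3$ if $p=1$.*

*Proof:* Fix a clustering. The construction below uses only (1) and the analyticity of $F$. By Step 2 in the proof of Theorem 3(i), it suffices to find realizable plans on $[0,T]$, defined for all initial states, that satisfy (5) with the stated constants and arbitrarily small $\eta$.

**Step 1: One direction of agreement.** Let $0<\theta<1$. Choose $\tau_0$ with $|\Gamma(0,\tau_0)|=\theta$, a unit vector $v$ with $\Gamma(0,\tau_0)v=\theta v$, and $\sigma<\tau_0$ with $v'\Gamma(0,\sigma)v=\theta/2$. Put $e_i=v'(z_i(0)-\mu_S(0))$ for $i\in S$. Let agent $i$ apply
$$u_i=-\tfrac2\theta F'v\,e_i$$
on $[0,\sigma]$ if it is a center, and on $[\sigma,\tau_0]$ otherwise. It applies zero on the other interval.

This plan is realizable. On $[0,\sigma]$, with $\phi(t)=\frac2\theta v'\Gamma(0,t)v\in[0,1]$, a center measures
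$$v'(z_c-\mu_S)=\big(1-\phi+\phi\,a_c/a(S)\big)e_c.$$
The factor is bounded away from zero, so the input of the center is a local feedback. At time $\sigma$ we have $v'z_c=v'\mu_S(0)$. Now multiply the inputs of the other agents by $\kappa\in(0,1)$. On $[\sigma,\tau_0]$ these agents measure
$$v'(z_i-z_c)=\big(1-\tfrac{2\kappa}\theta v'\Gamma(\sigma,t)v\big)e_i,$$
where the factor is at least $1-\kappa$. So their inputs are local feedbacks too, and we let $\kappa\to1$.

At time $\tau_0$ we have $v'z_i=v'\mu_S(0)$ for all $i\in S$. Thus the plan ends in $E(D_0)$ with $D_0=v^\perp$. Its energy is $2\alpha^2/\theta$, where $\alpha^2=\sum_ia_ie_i^2$.

Write
$$\tfrac2\theta\Gamma(0,\sigma)v=v+w,\qquad\tfrac2\theta\Gamma(\sigma,\tau_0)v=v-w,\qquad w\perp v.$$
For each of these two Gramians, the Cauchy–Schwarz inequality gives $w'\Gamma w\ge\frac\theta2|w|^4$. Adding them gives $\theta|w|^4\le\theta|w|^2$, so $|w|\le1$.

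We have $z_i(\tau_0)=z_i(0)-(v\pm w)e_i$. The stacked vector $(ve_i)_i$ is the projection of $z(0)$, in the weighted inner product, onto a subspace orthogonal to $\mathcal C$. Therefore
$$\Delta(z(\tau_0))\le\beta+|w|\alpha,\qquad \beta=\sqrt{J^*-\alpha^2}.$$
If Lemma 5 applies on $[\tau_0,T]$ with a constant $R$, the concatenated plan has energy at most
$$\tfrac2\theta\alpha^2+R(\beta+|w|\alpha)^2. \tag{12}$$
Note that $\Gamma(\tau_0,T)\succeq(1-\theta)I$.

**Step 2: The case $\min\{m,p\}=1$.** Let $\Pi$ project onto the range of $F'$, and take $q=0$ and $u^\circ=-F'\Gamma(\tau_0,T)^{-1}d$. Lemma 5 applies with $R=1/(1-\theta)$.

If $p=1$, then $w=0$, and $\theta=2/3$ turns (12) into $3J^*$. If $m=1$, then $\theta=1/2$ gives at most
$$4\alpha^2+2(\alpha+\beta)^2\le(4+2\sqrt2)J^*\le7J^*.$$

**Step 3: Input channels in the general case.** Let $\ell=\lceil\log_2\min\{m,p\}\rceil\ge1$, $\theta=1/5$ and $\gamma=2/(5\ell)$. Given $\tau_j<T$, define $\tau_{j+1}$ and a subspace $V_j$ as follows.

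If $j=\ell$, let $\tau_{j+1}=T$ and $V_j=\mathbb R^p$.

If $j<\ell$, apply Lemma 4 with $s=\tau_j$. Let $\tau_{j+1}$ be the first time at which $\dim V(t)\ge2^{j+1}$, or $T$ if there is none. Choose $V_j$ of dimension at most $2^{j+1}$ that contains $V(t)$ for all $t<\tau_{j+1}$. If $\tau_{j+1}<T$, choose it inside $V(\tau_{j+1})$ and of dimension exactly $2^{j+1}$.

The process stops with $\tau_{q+1}=T$ for some $q\le\ell$. On $[\tau_j,\tau_{j+1})$ let $\tilde\Pi$ project onto $F'V_j$. For $j<\ell$ its range contains that of the projection in Lemma 4, so
$$\int_{\tau_j}^{\tau_{j+1}}F(I-\tilde\Pi)F'\preceq\gamma I.$$
For $j=\ell$ this integral is zero.

On the $j$th interval write $\tilde\Pi=\Pi_1+\Pi_2$ with measurable projections of rank at most $2^j$. Apply Theorem 2 to $(F\Pi_1F',F\Pi_2F')$. Put $\Pi=\Pi_1$ on the resulting set and $\Pi=\Pi_2$ on its complement. Then $\operatorname{rank}\Pi\le2^j$, and
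$$\Lambda_j:=\int_{\tau_j}^{\tau_{j+1}}F\Pi F'=\tfrac12\int_{\tau_j}^{\tau_{j+1}}F\tilde\Pi F',\qquad \Lambda:=\sum_j\Lambda_j\succeq\tfrac12\big(\tfrac45-\ell\gamma\big)I=\tfrac15I.$$

**Step 4: Doubling.** For $j<q$ and $\xi\in V_j$ we have
$$\xi'\Lambda_j\xi=\tfrac12\xi'\Gamma(\tau_j,\tau_{j+1})\xi\ge\tfrac12\xi'M(\tau_{j+1})\xi=|\xi|^2/(5\ell).$$
By the min-max principle, the eigenvectors of $\Lambda_j$ with eigenvalues at least $1/(5\ell)$ span a space $Z_j$ of dimension at least $2^{j+1}$. For $j<q$ choose successively
$$U_j\subseteq Z_j\cap D_0\cap(U_0+\dots+U_{j-1})^\perp,\qquad\dim U_j=2^j.$$
This is possible because $D_0\cap(U_0+\dots+U_{j-1})^\perp$ has codimension $2^j$.

Decompose $d\in D_0$ orthogonally as $d=d_*+\sum_{j<q}d^{(j)}$, where $d^{(j)}$ is its projection onto $U_j$, and put $d^{(q)}=0$. With $\Lambda_j^+$ the pseudoinverse, define
$$u^\circ=-\Pi F'\big(\Lambda^{-1}d_*+\Lambda_j^+d^{(j)}\big)\quad\text{on }[\tau_j,\tau_{j+1}).$$
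This input steers $d$ to zero and satisfies $u^\circ=\Pi u^\circ$. The terms that belong to different $d^{(j)}$ have disjoint supports, so
$$\|u^\circ\|\le\sqrt5\,|d_*|+\sqrt{5\ell}\,|d-d_*|\le\sqrt{5(\ell+1)}\,|d|.$$

The subspace $U_0+\dots+U_{j-1}$ of $D_0$ has dimension $2^j-1$ and is steered to zero by time $\tau_j$. Hence $\operatorname{codim}D_j\ge2^j$. Lemma 5 applies with $R=5(\ell+1)$, and (12) is at most
$$10\alpha^2+5(\ell+1)(\alpha+\beta)^2\le10(\ell+2)J^*.\qquad∎$$

We do not claim that the constants in Theorem 4 are sharp. For single-output agents, Theorems 3 and 4 place the worst price over all connected graphs between $2$ and $3$. For general agents, we leave open whether the logarithm is needed on graphs that have no partition into cliques as in Theorem 3(i).
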